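\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Minimax exponents and limits of adaptation in regression models for weakly dependent data whose unknown copula has a contracting frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
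This article studies the pointwise estimation of a regression function $r=m/g$ under Gaussian noise. The explanatory variable is a stationary, geometrically $\alpha$-mixing process whose unknown density $g$ is bounded away from zero on $[0,1]$. When $m$ and $g$ have H\"older regularities $\beta_1$ and $\beta_2$, Bertin, Ferm\'in and Padrino obtain the adaptive rate of independent data for the regularity $\beta_1\wedge\beta_2$. We show that dependence can make the problem polynomially easier, even when the copula is unknown and nonparametric. Suppose that, over a suitable interval, the copula of two consecutive design points lives above an unknown contracting curve of regularity $\nu+1$, with conditional mass of order $y^\kappa$ within distance $y$ of the curve. If the constants of the class are large enough, the minimax risk is $n^{-\Theta}$ up to a logarithmic factor, where
\[
\Theta=\min\Big\{\frac{\beta_1}{2\beta_1+1},\ \frac{\beta_2\vee\nu}{2(\beta_2\vee\nu)+1},\ \frac{\beta_2}{1+\min\{2\beta_2,\kappa(\beta_2+1)\}}\Big\}.
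\]
Our estimator iterates the estimated frontier of the lag plot. Given an upper bound on the regularities, it adapts to all four parameters in the range $\beta_2\le\nu$. The gain has a price: we determine exactly which pairs of classes with the same $\beta_1$ and $\kappa$ admit a common nearly minimax estimator. Finally, at every Markov design satisfying mild boundedness, positivity and correlation conditions, the rate of Bertin, Ferm\'in and Padrino cannot be improved by an estimator that keeps their uniform guarantee for smoother functions.
\end{abstract}

\tableofcontents

\section{Introduction}

This article concerns the regression model $Y_i=r(X_i)+\varepsilon_i$, $i=1,\dots,n$, in which the $X_i$ are weakly dependent with an unknown density $g$ and the target is the value of $r$ at a point $x$. Results in this setting usually say that weak dependence does no harm, in the sense that the rates of independent data remain attainable. We ask whether it can help a statistician who does not know the law of the design.

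In \citet{BFP}, the regression function is written as $r=m/g$, and H\"older regularities $\beta_1$ and $\beta_2$ are assigned to $m$ and $g$. Each function is estimated by a kernel rule with its own Goldenshluger--Lepski bandwidth. Under geometric $\alpha$-mixing and a local bound on the bivariate densities, the quotient converges at the rate
\begin{equation}\label{eq:BFP}
\Big(\frac{\log n}{n}\Big)^{\theta(\beta_1\wedge\beta_2)},\qquad\text{where }\theta(s)=\frac{s}{2s+1}.
\end{equation}
This builds on \citet{BFPknown} for known $g$, on \citet{BK} for the estimation of $g$, and on the two-bandwidth estimator of \citet{CM}. No lower bound is proved in \cite{BFP}.

The place where the smoothness is put matters here. If $g$ is fixed and $r$ ranges over a H\"older ball, the usual two-point argument does not involve the joint law of the design, so no form of dependence can help. In the model of \cite{BFP} with $\beta_1>\beta_2$, the roughness of $r$ is that of $g$. Whatever the time ordering of the $X_i$ reveals about $g$ is then information about $r$.

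Regarding gains from dependence, root-$n$ estimators of a marginal density exist when the observed series is itself linear or autoregressive, see \citet{SW} and \citet{Truquet}. They rely on a convolution structure, which is lost when the marginal is an arbitrary H\"older density. Markov chains with a nonparametric marginal and a parametric copula are studied by \citet{CF} and by \citet{CWY}, who obtain efficient estimators of smooth functionals for positive copula densities. Transformation models are also related: see \citet{Horowitz} for regular errors, and \citet{NST} for one-sided errors and a parametric transformation. We know of no published minimax result in which the marginal is estimated faster than from independent data while both the marginal and the copula are nonparametric.

Our starting point is the following observation. Let $G$ be the distribution function of $g$ and $U_i=G(X_i)$, and suppose that $U_{i+1}\ge\Psi(U_i)$ for an unknown smooth contraction $\Psi$. The lag plot $(X_i,X_{i+1})$ then has the frontier $T=G^{-1}\circ\Psi\circ G$, and frontiers can be estimated at fast rates. The iterate $T^N=G^{-1}\circ\Psi^N\circ G$ takes its values in a very short interval, on which $G$ is almost affine. After rescaling, $T^N(X_i)$ is therefore almost a smooth function of the uniform variable $U_i$. Its density is essentially as regular as $\Psi'$, however rough $g$ is.

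We prove three results, under the hypotheses of Section~\ref{sec:model}.
\begin{itemize}
\item Over the class of such designs, the minimax exponent is the number $\Theta$ of the abstract (Theorems~\ref{th:upper} and~\ref{th:minimax}). It exceeds the exponent in \eqref{eq:BFP} exactly when $\beta_2<\beta_1\wedge\nu$ and $\kappa<2\beta_2/(\beta_2+1)$. For instance, take the transformed autoregression used as an example in \cite{BFP}, with a negative coefficient and exponential innovations. If $\beta_2=2$ and $m$ is smooth enough, the exponent $2/5$ can be replaced by any number below $1/2$.
\item One estimator is nearly minimax when $\nu\ge\beta_2$, and another when $\nu\le\beta_2$. We give a necessary and sufficient condition for a single estimator to be nearly minimax on one class of each kind, with $\beta_1$ and $\kappa$ fixed. When the condition fails, the loss is a power of $n$ (Theorem~\ref{th:pairs}).
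\item An estimator that keeps the uniform guarantee of \cite{BFP} for smoother functions cannot improve \eqref{eq:BFP}, logarithm included, at any Markov design that is regular in the sense of Definition~\ref{def:regular} (Theorem~\ref{th:rigid}). This requires no smoothness of the copula.
\end{itemize}

Several ingredients are borrowed. The frontier estimator is that of \citet{DNS}, which follows \citet{HPS} and \citet{JMR}; the last paper also adapts to $\kappa$. Rescaled iterates are the linearization device of \citet{Koenigs} and \citet{Sternberg}. Kernel estimation after a transformation goes back at least to \citet{WMR}. We select bandwidths by the form of the method of \citet{Lepski} due to \citet{GN}. Our bounds on adaptation are constrained risk arguments in the manner of \citet{BL}, and \citet{CL} treat adaptation between non-nested classes in Gaussian models. Perturbing the design density while its product with the regression function stays fixed is also used by \citet{FGL} in additive regression.

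Section~\ref{sec:model} gives the hypotheses and two examples, Section~\ref{sec:proc} constructs the estimators, and Section~\ref{sec:results} states the results. All proofs are in the appendices. The logarithmic factors in the procedure are chosen for the proofs, and we report no simulations.

\section{Model}\label{sec:model}

The observations are $(X_1,Y_1),\dots,(X_n,Y_n)$, with
\[
Y_i=r(X_i)+\varepsilon_i,\qquad X_i=G^{-1}(U_i),\qquad r=m/g.
\]
Here $G$ is the distribution function of a density $g$ on $[0,1]$, and $\U=(U_i)_{i\in\mathbb Z}$ is a strictly stationary process with uniform marginals. Every stationary design with density $g$ has this form. The $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$, $\sigma>0$, and independent of $\U$.

For $s>0$, let $\lfloor s\rfloor$ be the largest integer strictly smaller than $s$. For a function $f$ on an interval, put
\[
\|f\|_{(s)}=\sum_{j=0}^{\lfloor s\rfloor}\|f^{(j)}\|_\infty+\sup_{u\ne v}\frac{|f^{(\lfloor s\rfloor)}(u)-f^{(\lfloor s\rfloor)}(v)|}{|u-v|^{s-\lfloor s\rfloor}}.
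\]
On subintervals of $[0,1]$ this norm is nondecreasing in $s$. Fix $x\in(0,1)$ and constants $0<g_{\inf}<1<g_{\sup}$, $r_{\sup}>0$ and $L>1$. The class $\mathcal C(\beta_1,\beta_2)$ consists of the pairs $(m,g)$ on $[0,1]$ such that $g$ is a density and
\[
g_{\inf}\le g\le g_{\sup},\qquad |m/g|\le r_{\sup},\qquad \|m\|_{(\beta_1)}\le L,\qquad \|g\|_{(\beta_2)}\le L.
\]
For all these pairs, $G(x)$ lies in $I_x=[g_{\inf}x,\,1-g_{\inf}(1-x)]$.

Fix $a\in(0,1)$ and $M>1$. The first two hypotheses on $\U$ place the design within the setting of \cite{BFP}.
\begin{itemize}
\item[$(A_1)$] The strong mixing coefficients satisfy $\alpha_k(\U)\le a^k$ for all $k\ge1$.
\item[$(A_2)$] For all $k\ge1$, the law of $(U_0,U_k)$ has a density bounded by $M$ on the square $(I_x+[-1/M,1/M])^2$.
\end{itemize}
The next two describe the frontier. They involve parameters $\nu,\kappa>0$, and $\Psi^k$ denotes the $k$-th iterate of $\Psi$.
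\begin{itemize}
\item[$(A_3)$] There are a closed interval $I$ with $I_x\subset I\subset[0,1]$ and a map $\Psi:I\to I$ such that $I_x\cup\Psi(I)$ is at distance at least $1/M$ from the endpoints of $I$, and
\[
\|\Psi\|_{(\nu+1)}\le M,\qquad |\Psi'|\ge 1/M,\qquad |(\Psi^k)'|\le Ma^k\quad\text{for all }k\ge1.
\]
\item[$(A_4)$] For almost all $u\in I$ and all $y\in[0,1]$,
\[
y^\kappa/M\le \PP\big(U_1\le\Psi(u)+y\mid U_0=u\big)\le My^\kappa.
\]
\end{itemize}
We write $\mathcal F(\kappa,\nu)$ for the set of processes satisfying $(A_1)$--$(A_4)$. Neither $I$ nor $\Psi$ is known. The process need not be Markov, and its copula density need not be continuous. Some condition on the dynamics of $\Psi$ is needed for the frontier to be informative: if $\Psi$ were the identity, so would be $G^{-1}\circ\Psi\circ G$, whatever $G$.

The quality of an estimator $\tilde r$ of $r(x)$ is measured by
\[
R_n(\tilde r;\beta_1,\beta_2,\kappa,\nu)=\sup_{\U\in\mathcal F(\kappa,\nu)}\ \sup_{(m,g)\in\mathcal C(\beta_1,\beta_2)}\big(\E(\tilde r-r(x))^2\big)^{1/2}.
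\]
For each $\nu>0$, the two following processes belong to $\mathcal F(\kappa,\nu)$ when $M$ and $a<1$ are large enough. This is checked in Appendix~\ref{app:examples}.

\begin{example}\label{ex:AR}
Let $Z_t=\phi Z_{t-1}+\xi_t$ be stationary, with $-1<\phi<0$ and i.i.d.\ gamma innovations of shape $\kappa\ge1$. Let $\Pi$ be the distribution function of $Z_0$ and $U_t=\Pi(Z_t)$. This is the construction of Example~2 in \cite{BFP}, with gamma in place of Gaussian innovations.
\end{example}

\begin{example}\label{ex:chain}
Let $\kappa>0$. Choose $u_1\in(\max I_x,1)$ and $\delta>0$ with $3\delta<\min\{g_{\inf}x,1-u_1\}$. Let $\Psi(u)=\delta(2-u)$ on $I=[0,u_1]$, and let $f$ be the density proportional to $y^{\kappa-1}(\delta-y)^2$ on $(0,\delta)$. Let $\U$ be the stationary Markov chain with copula density
\[
p(u,v)=\begin{cases}
\dfrac\delta2f(v-\Psi(u))+\dfrac{1-\delta/2}{1-3\delta}\,\one_{\{v>3\delta\}}, & u\le u_1,\\[3mm]
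\dfrac1{1-u_1}\Big(1-\displaystyle\int_0^{u_1}p(u',v)\,du'\Big), & u>u_1.
\end{cases}
\]
\end{example}

\section{Statistical Procedure}\label{sec:proc}

Let $m_0\ge1$ be an integer and $K$ a Lipschitz kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le m_0$. We write $K_h=h^{-1}K(\cdot/h)$, $[z\pm v]=[z-v,z+v]$, and
\[
\ell=\log n,\qquad h_{\min}=\frac{\ell^8}{n},\qquad \mathcal H=\{2^jh_{\min}:j\ge0\}\cap(0,\ell^{-2}],\qquad V(h)=\frac{\ell^3}{\sqrt{nh}}.
\]

\textbf{Selection rule.} Let $\mathcal R$ be a compact interval that contains the target, and let $(\mathcal I_h)_{h\in\mathcal H}$ be closed intervals. The rule returns the midpoint of the last nonempty set in the sequence
\[
\mathcal R,\qquad \mathcal R\cap\mathcal I_{h_{\min}},\qquad \mathcal R\cap\mathcal I_{h_{\min}}\cap\mathcal I_{2h_{\min}},\qquad\dots
\]
We use only the following property, which holds for each $h^\circ\in\mathcal H$:
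\begin{equation}\label{eq:rule}
\text{if $\mathcal I_h$ contains the target for all $h\le h^\circ$, the error is at most the length of $\mathcal I_{h^\circ}$.}
\end{equation}

\textbf{Kernel estimators of $m$ and $g$.} Put
\[
\hat m_h=\frac1n\sum_{i=1}^nK_h(x-X_i)Y_i,\qquad \hat g_h=\frac1n\sum_{i=1}^nK_h(x-X_i).
\]
The rule applied to $[\hat m_h\pm V(h)]$ with $\mathcal R=[0\pm r_{\sup}g_{\sup}]$ gives $\hat m$. Applied to $[\hat g_h\pm V(h)]$ with $\mathcal R=[g_{\inf},g_{\sup}]$, it gives $\check g$. The quotient $\check r=\hat m/\check g$ is a simplified version of the estimator of \cite{BFP}.

\medskip
\textbf{Frontier estimator of $g$.} For each $h\in\mathcal H$ we proceed in three steps.

\emph{Step 1: the frontier.} For $u\in\R$, let $P_{u,h}$ maximize $\int_{u-h}^{u+h}P$ among the polynomials of degree at most $m_0$ such that
\[
P(X_i)\le X_{i+1}\quad\text{for all $i<n$ with }|X_i-u|\le h.
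\]
Ties are broken by the Euclidean norm of the coefficients. Put $\hat T_h(u)=P_{u,h}(u)$ and $\hat D_h(u)=P_{u,h}'(u)$.

\emph{Step 2: the change of variable.} Let $N=\lceil\ell^2\rceil$ and $B_n=[x\pm1/\ell]$. With $\hat T_h^k$ the $k$-th iterate of $\hat T_h$, put
\[
\hat\Lambda_h(u)=\int_x^u\ \prod_{k=0}^{N-1}\frac{\hat D_h(\hat T_h^k(v))}{\hat D_h(\hat T_h^k(x))}\,dv,\qquad u\in B_n.
\]

\emph{Step 3: smoothing in the new variable.} Let $\hat q_h$ be the $\lceil\ell^7\rceil$-th smallest of the residuals $X_{i+1}-P_{x,h}(X_i)$ with $i<n$ and $|X_i-x|\le h$. The quantity $\hat W_h=N\hat q_h/h$ measures the stochastic error of Step~2. Let $b=b(h)$ be the largest element of $\mathcal H$ with $(nb)^{-1/2}\ge\hat W_h$, and put
\[
\hat g_{h,b}=\frac1n\sum_{i:X_i\in B_n}K_b\big(\hat\Lambda_h(X_i)\big),\qquad \mathcal I_h'=[\hat g_{h,b}\pm V(b)].
\]
If no such $b$ exists, or if a quantity needed in these steps is undefined, we set $\mathcal I'_h=\R$.

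The rule applied to $[\hat g_h\pm V(h)]\cap\mathcal I'_h$ with $\mathcal R=[g_{\inf},g_{\sup}]$ gives $\hat g$. Our estimator of $r(x)$ is
\[
\hat r=\hat m/\hat g.
\]
It depends on $K$, $m_0$, $g_{\inf}$, $g_{\sup}$ and $r_{\sup}$, and on no characteristic of $\U$.

\section{Results}\label{sec:results}

Recall that $\theta(s)=s/(2s+1)$, and define
\[
\gamma=\min\{2\beta_2,\kappa(\beta_2+1)\},\qquad
\Theta_g=\min\Big\{\theta(\beta_2\vee\nu),\frac{\beta_2}{1+\gamma}\Big\},\qquad
\Theta=\theta(\beta_1)\wedge\Theta_g.
\]
Since $\gamma\le2\beta_2$, we have $\Theta_g\ge\theta(\beta_2)$, with equality when $\nu\le\beta_2$.

\subsection{Adaptivity of the estimators $\hat g$ and $\hat r$}

The first theorem is proved in Appendix~\ref{app:upper}. Its part (i) is a rough form of the results of \cite{BK,BFP}, included so that our proofs do not depend on them.

\begin{theorem}\textbf{(Adaptivity)}\label{th:upper}
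Let $0<\beta_1,\beta_2\le m_0$. For $n$ large enough and $(m,g)\in\mathcal C(\beta_1,\beta_2)$, the following bounds hold with probability at least $1-n^{-2}$, and also in root mean square.
\begin{itemize}
\item[(i)] If $\U$ satisfies $(A_1)$, then
\[
|\check g-g(x)|\le C\ell^3n^{-\theta(\beta_2)},\qquad |\check r-r(x)|\le C\ell^3n^{-\theta(\beta_1\wedge\beta_2)}.
\]
\item[(ii)] If $\U$ satisfies $(A_1)$, $(A_3)$ and $(A_4)$ with $\kappa>0$ and $\beta_2\le\nu\le m_0$, then
\[
|\hat g-g(x)|\le C\ell^{5+7/\kappa}n^{-\Theta_g},\qquad |\hat r-r(x)|\le C\ell^{5+7/\kappa}n^{-\Theta}.
\]
\end{itemize}
The constant $C$ and the threshold for $n$ are uniform over these $(m,g)$ and $\U$.
\end{theorem}

\begin{remark}
In Example~\ref{ex:AR} with exponential innovations and $1<\beta_2<\beta_1\le m_0$, the exponent of $\hat r$ is $\min\{\theta(\beta_1),\beta_2/(\beta_2+2)\}>\theta(\beta_2)$. For $\beta_2\ge2$ it equals $\theta(\beta_1)$, as if $g$ were known. Yet the class contains the functions $r=\mu/g$ with $\mu$ a small positive constant, which are no smoother than $g$.
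\end{remark}

\subsection{Minimax rate of convergence}

The remaining theorems are proved in Appendix~\ref{app:lower}. Proposition~\ref{prop:laws} there provides constants $M_0$ and $a_0<1$ that depend only on $\kappa$, $x$ and $g_{\inf}$.

\begin{theorem}\textbf{(Minimax rate)}\label{th:minimax}
Let $\beta_1,\beta_2,\kappa,\nu>0$, $M\ge M_0$ and $a\in[a_0,1)$. There are $c,C>0$ such that, for $n$ large enough,
\[
c\,n^{-\Theta}\le\inf_{\tilde r}R_n(\tilde r;\beta_1,\beta_2,\kappa,\nu)\le C\ell^{5+7/\kappa}n^{-\Theta},
\]
where the infimum is over all estimators. The same bounds hold for the estimation of $g(x)$, with $\Theta_g$ in place of $\Theta$.
\end{theorem}

\begin{remark}
Each of the three terms of $\Theta$ comes from one perturbation. The term $\theta(\beta_1)$ comes from changing $m$. The term $\beta_2/(1+\gamma)$ comes from changing $g$ with the copula fixed, which moves the frontier of the lag plot. The term $\theta(\beta_2\vee\nu)$ is the cost of not knowing the copula: $g$ and $\Psi$ are changed together so that this frontier does not move. We do not determine the exact logarithmic factor.
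\end{remark}

\subsection{Limits of adaptation}

For $m_0$ large enough, $\hat r$ is nearly minimax when $\beta_2\le\nu$, and $\check r$ is nearly minimax when $\nu\le\beta_2$. The next theorem says when one estimator can serve a class of each kind.

\begin{theorem}\textbf{(Adaptation between two classes)}\label{th:pairs}
Let $\beta_1,\kappa>0$, $M\ge M_0$ and $a\in[a_0,1)$. Let $0<\beta_2\le\nu$ and $0<\nu'\le\beta_2'$. Denote by $R_n,\Theta$ and $R_n',\Theta'$ the risks and exponents for $(\beta_1,\beta_2,\kappa,\nu)$ and $(\beta_1,\beta_2',\kappa,\nu')$, and put $s=\beta_2\vee\nu'$.
\begin{itemize}
\item[(i)] If $\Theta\wedge\Theta'\le\theta(s)$, some estimator $\tilde r$ satisfies both $R_n(\tilde r)=O(\ell^{6+7/\kappa}n^{-\Theta})$ and $R_n'(\tilde r)=O(\ell^{6+7/\kappa}n^{-\Theta'})$.
\item[(ii)] If an estimator satisfies $R_n'(\tilde r)=O(n^{-t})$ for some $t>\theta(s)$, then $R_n(\tilde r)\ge c(\ell/n)^{\theta(s)}$ for some $c>0$ and all large $n$.
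\end{itemize}
Hence a common estimator attains both minimax rates up to logarithmic factors if and only if $\Theta\wedge\Theta'\le\theta(\beta_2\vee\nu')$.
\end{theorem}

\begin{remark}
Take $\kappa=1$ and $\beta_1=3$. The classes $(\beta_2,\nu)=(2,3)$ and $(\beta_2',\nu')=(3,2)$ both have minimax exponent $3/7$, but no estimator has an exponent above $2/5$ on both. The data do not reveal whether a small irregularity of the lag-plot frontier comes from the density or from the copula.
\end{remark}

The same obstruction is present at a large family of designs.

\begin{definition}[Regular copula]\label{def:regular}
A copula density $p$ is regular at $x$, with constants $(\rho,Q,B)$, if its maximal correlation is at most $\rho<1$, if $B\subset(0,1)$ is a closed interval containing $x$ in its interior, and if
\[
p\le Q\ \text{ on }[0,1]\times B,\qquad p\ge1/Q\ \text{ on }B\times B.
\]
\end{definition}

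The independence copula, the Gaussian copulas of the example in \cite{BFP} and the copula of Example~\ref{ex:chain} are regular at $x$. Let $\mathcal L(\rho,Q,B)$ be the set of stationary Markov chains with uniform marginals such that, for all $k\ge1$, $\alpha_k\le((2+\rho)/3)^k$ and $(U_0,U_k)$ has a density bounded by $4Q$ on $B\times B$. These chains satisfy the dependence hypotheses of \cite{BFP} with common constants.

\begin{theorem}\textbf{(Lower bound at a fixed design)}\label{th:rigid}
Let $\U$ be the stationary Markov chain whose copula density $p$ is regular at $x$ with constants $(\rho,Q,B)$. Let $\beta_1,\beta_2>0$, $\beta=\beta_1\wedge\beta_2$ and $\mu=\frac12\min\{L,r_{\sup}g_{\inf}\}$. Suppose that at the constant pair $(m,g)=(\mu,1)$ the root mean squared error of $\tilde r$ is $O(n^{-t})$, uniformly over $\mathcal L(\rho,Q,B)$, for some $t>\theta(\beta)$. Then, for the single process $\U$, some $c>0$ and all large $n$,
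\[
\sup_{(m,g)\in\mathcal C(\beta_1,\beta_2)}\big(\E(\tilde r-r(x))^2\big)^{1/2}\ge c\Big(\frac{\log n}{n}\Big)^{\theta(\beta)}.
\]
\end{theorem}

\begin{remark}
The premise holds for any estimator that achieves \eqref{eq:BFP} at some regularity larger than $\beta$, uniformly over these designs. This is the type of guarantee given by Theorem~5 of \cite{BFP}. Thus \eqref{eq:BFP} can be improved by a power of $n$ on a nonparametric class of designs, but only by giving up that guarantee.
\end{remark}

\newpage
\appendix

\section{Technical Results}\label{app:tech}

\subsection{Constants and notation}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed constants of Sections~\ref{sec:model} and~\ref{sec:proc} and on $\beta_1,\beta_2,\kappa,\nu$. The same is true of the constants in $O(\cdot)$ and $\asymp$, and of the threshold beyond which $n$ is always taken.

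We use the standard stability properties of H\"older norms on intervals of length bounded above and below. Bounds on $\|\cdot\|_{(s)}$ are preserved by products, by applying a fixed smooth function, and by composition on the right with maps bounded in $\|\cdot\|_{(s\vee1)}$. For $s>1$, they are preserved by inverting a map whose derivative is bounded away from zero.

Assume $(A_3)$ and $(A_4)$ with $\beta_2\le\nu$. Put $J=G^{-1}(I)$ and $T=G^{-1}\circ\Psi\circ G:J\to J$. Since $T^k=G^{-1}\circ\Psi^k\circ G$,
\begin{equation}\label{eq:T}
\|T\|_{(\beta_2+1)}\le C,\qquad |T'|\ge c,\qquad |(T^k)'|\le Ca^k.
\end{equation}
The set $\{x\}\cup T(J)$ is at distance at least $2\delta_0=1/(Mg_{\sup})$ from the endpoints of $J$. Let $J^-$ be the set of points of $J$ at distance at least $\delta_0$ from them. For large $n$, $B_n\subset J^-$, and $[u\pm h]\subset J$ for all $u\in J^-$ and $h\in\mathcal H$.

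When $X_i\in J$, put $e_i=X_{i+1}-T(X_i)$. As $G$ is bi-Lipschitz, $(A_4)$ gives, for almost all $u\in J$,
\begin{equation}\label{eq:tail}
cy^\kappa\le\PP(e_i\le y\mid X_i=u)\le Cy^\kappa,\qquad 0\le y\le\delta_0.
\end{equation}
In particular $e_i>0$ almost surely. For $h\in\mathcal H$ we set
\[
\tau_h=\Big(\frac{\ell^6}{nh}\Big)^{1/\kappa},\qquad \bar\tau_h=\Big(\frac{\ell^7}{nh}\Big)^{1/\kappa},\qquad \Delta_h=\tau_h+h^{\beta_2+1},\qquad \zeta_h=\frac{N\Delta_h}{h}.
\]
Note that $\bar\tau_h\le\ell^{-1/\kappa}\to0$. The ideal change of variable and the ideal estimator are
\[
H(v)=\frac{\Psi^N(v)-\Psi^N(G(x))}{(\Psi^N)'(G(x))},\qquad \Lambda=\frac{H\circ G}{g(x)},\qquad \tilde g_b=\frac1n\sum_{i:X_i\in B_n}K_b(\Lambda(X_i)).
\]

\subsection{Statements of technical results}

Lemma~\ref{lem:conc} and Lemma~\ref{lem:event}(i) are stated under the hypotheses of Theorem~\ref{th:upper}(i). The other statements are under those of Theorem~\ref{th:upper}(ii).

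\begin{lemma}\label{lem:conc}
Let $\psi$ be measurable with $|\psi|\le1$, and let $n'\in\{n-1,n\}$. Put $S=\sum_{i=1}^{n'}\psi(X_i,X_{i+1})$ and $\lambda=n'\,\E|\psi(X_1,X_2)|$. Then
\[
\PP\big(|S-\E S|\ge\ell^2\sqrt\lambda+\ell^4\big)\le2\exp(-c\ell^2).
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
We have $c\le\Lambda'\le C$ on $J$, and $|\E\tilde g_b-g(x)|\le Cb^\nu$ for all $b\in\mathcal H$.
\end{lemma}

\begin{lemma}\label{lem:poly}
There is $\eta\in(0,1)$, depending only on $m_0$, with the following property. Let $D\subset[-1,1]$ meet every closed subinterval of length $\eta$, and let $P$ be a polynomial of degree at most $m_0$ with $\int_{-1}^1P\ge0$. Then, on $[-1,1]$, $\|P\|_\infty+\|P'\|_\infty\le\eta^{-1}\sup_DP$.
\end{lemma}

\begin{lemma}\label{lem:event}
There is an event $\Omega$ of probability at least $1-n^{-2}$ on which the following hold for all $h,b\in\mathcal H$.
\begin{itemize}
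\item[(i)] $|\hat m_h-m(x)|\le C(h^{\beta_1}+\ell^2/\sqrt{nh})$ and $|\hat g_h-g(x)|\le C(h^{\beta_2}+\ell^2/\sqrt{nh})$.
\item[(ii)] $|\tilde g_b-g(x)|\le C(b^\nu+\ell^2/\sqrt{nb})$, and at most $Cnb$ indices $i\le n$ satisfy $X_i\in B_n$ and $|\Lambda(X_i)|\le2b$.
\item[(iii)] All the $e_i$ are positive, and every closed subinterval of $J$ of length $\eta h$ contains some $X_i$, $i<n$, with $e_i\le\tau_h$.
\item[(iv)] The $\lceil\ell^7\rceil$-th smallest of the $e_i$ with $i<n$ and $|X_i-x|\le h$ exists and lies in $[c\bar\tau_h,C\bar\tau_h]$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:frontier}
On $\Omega$, for all $h\in\mathcal H$ and $u\in J^-$, the polynomial $P_{u,h}$ exists and
\[
\sup_{[u\pm h]}|P_{u,h}-T|+h\,|\hat D_h(u)-T'(u)|\le C\Delta_h.
\]
\end{lemma}

\begin{lemma}\label{lem:iterate}
On $\Omega$, if $h\in\mathcal H$ and $\zeta_h\le\ell^{-4}$, then $\hat\Lambda_h$ is well defined and $|\hat g_{h,b}-\tilde g_b|\le C\zeta_h$ for all $b\in\mathcal H$.
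\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{lem:conc}}

We use Theorem~2 of \citet{MPR}. If $(W_i)$ is centered, bounded by $2$, and has strong mixing coefficients at most $\exp(-2c_0k)$, then for $n\ge2$ and $y>0$,
\[
\PP\Big(\Big|\sum_{i=1}^nW_i\Big|\ge y\Big)\le2\exp\Big(-\frac{c_1y^2}{nv^2+4+2y(\log n)^2}\Big).
\]
Here $c_1>0$ depends only on $c_0$, and $v^2=\sup_i\{\Var W_i+2\sum_{j>i}|\mathrm{Cov}(W_i,W_j)|\}$.

Let $W_i$ be the centered version of $\psi(X_i,X_{i+1})$. Its mixing coefficients are at most $\min\{1/4,a^{k-1}\}$, so the theorem applies. The covariance at lag $k$ is at most $\min\{\lambda/n',4a^{k-1}\}$ in absolute value. Splitting the sum at $k=C\ell$ gives $n'v^2\le C(\ell\lambda+1)$. It remains to take $y=\ell^2\sqrt\lambda+\ell^4$.

\subsubsection{Proof of Lemma \ref{lem:smooth}}

Put $v_0=G(x)$ and $\varphi=\log|\Psi'|$, so that $\|\varphi\|_{(\nu)}\le C$. For $j\ge0$ define
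\[
\Phi_j(v)=\log\frac{(\Psi^j)'(v)}{(\Psi^j)'(v_0)}=\sum_{k=0}^{j-1}\big\{\varphi(\Psi^k(v))-\varphi(\Psi^k(v_0))\big\}.
\]
We claim that $\sup_j\|\Phi_j\|_{(\nu)}\le C$. Start from $s=\nu-\lfloor\nu\rfloor\in(0,1]$. The $k$-th summand vanishes at $v_0$ and has $s$-H\"older constant at most $Ca^{ks}$, so $\sup_j\|\Phi_j\|_{(s)}\le C$.

Suppose now that this bound holds for some $s$ with $s+1\le\nu$. From $(\Psi^k)'=(\Psi^k)'(v_0)\exp(\Phi_k)$ we get $\|(\Psi^k)'\|_{(s)}\le Ca^k$. Hence $\|\Psi^k\|_{(s+1)}\le C$ and $\|\varphi'\circ\Psi^k\|_{(s)}\le C$. Therefore
\[
\|\Phi_j'\|_{(s)}\le\sum_{k\ge0}\|(\varphi'\circ\Psi^k)\,(\Psi^k)'\|_{(s)}\le C,
\]
which gives the bound for $s+1$. The claim follows after $\lfloor\nu\rfloor$ steps.

Since $H'=\exp(\Phi_N)$, we have $c\le H'\le C$ and $\|H\|_{(\nu+1)}\le C$, uniformly in $N$. This proves the bounds on $\Lambda'$. It also shows that $\|(H^{-1})'\|_{(\nu)}\le C$ on $H(I)\supset[-c,c]$, with $(H^{-1})'(0)=1$. As $\Lambda(x)=0$ and $b\le\ell^{-2}$, the set $\{u\in J:|\Lambda(u)|\le b\}$ lies in $B_n$. Thus
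\[
\E\tilde g_b=\int_IK_b\big(H(v)/g(x)\big)\,dv=g(x)\int K(z)\,(H^{-1})'\big(g(x)bz\big)\,dz.
\]
Taylor's formula and the moment conditions on $K$ give the bias bound.

\subsubsection{Proof of Lemma \ref{lem:poly}}

By homogeneity we may assume $\|P\|_\infty+\|P'\|_\infty=1$. The polynomials with this normalization and $\int P\ge0$ form a compact set, and each has a positive maximum on $[-1,1]$. So these maxima are at least $2\eta$ for some $\eta\in(0,1/2]$. Since $|P'|\le1$, we have $P\ge\eta$ on a closed subinterval of length $\eta$, and this subinterval meets $D$.

\subsubsection{Proof of Lemma \ref{lem:event}}

We exclude $O(n\ell)$ events, each of probability at most $2\exp(-c\ell^2)$. Recall that $nh\ge\ell^8$ on $\mathcal H$.

(i) The biases are $O(h^{\beta_1})$ and $O(h^{\beta_2})$. Apply Lemma~\ref{lem:conc}, with $\lambda\le Cnh$, to constant multiples of $K((x-X_i)/h)$, $r(X_i)K((x-X_i)/h)$ and $\one_{\{|X_i-x|\le h\}}$. This bounds the fluctuations due to the design and shows that $[x\pm h]$ contains at most $Cnh$ points. Given such a design, $n^{-1}\sum_iK_h(x-X_i)\varepsilon_i$ is centered Gaussian with variance at most $C/(nh)$. Its absolute value therefore exceeds $\ell^2/\sqrt{nh}$ with probability at most $2\exp(-c\ell^2)$.

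(ii) By Lemma~\ref{lem:smooth}, $\PP(X_1\in B_n,|\Lambda(X_1)|\le2b)\le Cb$. The function $\Lambda$ is deterministic, so Lemma~\ref{lem:conc} applies as in (i). The bias is given by Lemma~\ref{lem:smooth}.

(iii) Let $D\subset J$ be an interval and $y\le\delta_0$. By \eqref{eq:tail}, the number of $i<n$ with $X_i\in D$ and $e_i\le y$ has mean $\lambda\asymp n|D|y^\kappa$. If $\lambda\ge\ell^5$, Lemma~\ref{lem:conc} places this number in $[\lambda/2,2\lambda]$. Take $y=\tau_h$, and let $D$ range over the cells of a regular grid of mesh $\eta h/2$ that lie in $J$. Then $\lambda\asymp\ell^6$, so all these counts are positive. Every subinterval of $J$ of length $\eta h$ contains such a cell.

(iv) Use the same counts with $D=[x\pm h]$. For $y=c\bar\tau_h$ with $c$ small, we have $\ell^5\le\lambda\le\ell^7/4$. For $y=C\bar\tau_h$ with $C$ large, we have $\lambda\ge4\ell^7$.

\subsubsection{Proof of Lemma \ref{lem:frontier}}

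The Taylor polynomial of $T$ at $u$ of order $\lfloor\beta_2\rfloor+1\le m_0$ differs from $T$ by at most $C_0h^{\beta_2+1}$ on $[u\pm h]$. Subtract $C_0h^{\beta_2+1}$ from it and call the result $P_0$. Then $P_0'(u)=T'(u)$, and $T-2C_0h^{\beta_2+1}\le P_0\le T$ on the window. In particular $P_0$ satisfies the constraints of Step~1.

Let $P$ satisfy these constraints and have an integral over the window at least that of $P_0$. At every $X_i$ in the window with $e_i\le\tau_h$,
\[
(P-P_0)(X_i)\le X_{i+1}-P_0(X_i)\le\tau_h+2C_0h^{\beta_2+1}.
\]
By Lemma~\ref{lem:event}(iii) and Lemma~\ref{lem:poly}, rescaled to the window,
\[
\|P-P_0\|_\infty+h\|P'-P_0'\|_\infty\le C\Delta_h.
\]
These polynomials $P$ thus form a nonempty compact set. So a maximizer exists, and it satisfies the stated bound.

\subsubsection{Proof of Lemma \ref{lem:iterate}}

Write $\Delta=\Delta_h$ and $\zeta=\zeta_h$. Fix $u\in B_n$ and put $\hat u_k=\hat T_h^k(u)$. If $\hat u_k\in J^-$, Lemma~\ref{lem:frontier} gives $|\hat u_{k+1}-T(\hat u_k)|\le C\Delta\le\delta_0$, so $\hat u_{k+1}\in J^-$. The whole estimated orbit therefore stays in $J^-$. By telescoping and \eqref{eq:T},
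\[
|\hat u_k-T^k(u)|\le\sum_{j=1}^k\big|T^{k-j}(\hat u_j)-T^{k-j}(T(\hat u_{j-1}))\big|\le C\Delta\sum_{j=1}^ka^{k-j}\le C\Delta.
\]
Consequently
\[
|\hat D_h(\hat u_k)-T'(T^k(u))|\le C\Delta/h+C\Delta^{\beta_2\wedge1}\le C\Delta/h.
\]
For $\beta_2<1$, the last step uses $\Delta\ge h^{1+\beta_2}$, which gives $\Delta^{\beta_2-1}\le h^{\beta_2^2-1}\le1/h$.

Since $|T'|\ge c$, each of the $2N$ factors in the integrand of $\hat\Lambda_h$ has relative error $O(\Delta/h)$. As $\zeta=N\Delta/h\le\ell^{-4}$, the integrand at $u$ equals $(1+O(\zeta))\,(T^N)'(u)/(T^N)'(x)$. Differentiating $G\circ T^N=\Psi^N\circ G$ gives
\[
\frac{(T^N)'(u)}{(T^N)'(x)}=\Lambda'(u)\,\frac{g(T^N(x))}{g(T^N(u))}.
\]
The last quotient is $1+O(a^{N(\beta_2\wedge1)})$, and $a^{N(\beta_2\wedge1)}\le n^{-\beta_2}\le\zeta$ for large $n$. Integrating from $x$ and using $\Lambda'>0$, we obtain
\[
|\hat\Lambda_h-\Lambda|\le C\zeta|\Lambda|\le|\Lambda|/2\qquad\text{on }B_n.
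\]
As $K$ is Lipschitz and supported in $[-1,1]$, it follows that on $B_n$
\[
|K_b(\hat\Lambda_h)-K_b(\Lambda)|\le C\zeta b^{-1}\one_{\{|\Lambda|\le2b\}}.
\]
Averaging over the sample and using Lemma~\ref{lem:event}(ii) ends the proof.

\subsubsection{Verification of the examples}\label{app:examples}

\emph{Example~\ref{ex:AR}.} The characteristic function of $Z_0$ is an infinite product of rescaled gamma characteristic functions, so it decreases faster than any power. Hence $Z_0$ has a $C^\infty$ density $\pi$. Let $f$ be the innovation density, which is bounded and of bounded variation. The variable $Z_0$ is unbounded above and $\phi<0$, so $\pi(z)=\E f(z-\phi Z_0)>0$ for every $z$.

The laws of $Z_k$ given $Z_0=z$ and given $Z_0=z'$ are at total variation distance at most $C|\phi|^k|z-z'|$. Thus $\alpha_k\le\min\{1/4,C|\phi|^k\}$, which gives $(A_1)$. The density of $(U_0,U_k)$ at $(u,v)$ is at most $\|f\|_\infty/\pi(\Pi^{-1}(v))$, which gives $(A_2)$. For $(A_3)$, take $I=\Pi([-z,z])$ with $z$ large and $\Psi=\Pi(\phi\,\Pi^{-1})$, so that $\Psi^k=\Pi(\phi^k\Pi^{-1})$. Finally, $(A_4)$ holds because $\PP(\xi_1\le y)\asymp y^\kappa$ near $0$ and $\Pi$ is locally bi-Lipschitz.

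\emph{Example~\ref{ex:chain}.} The integral $\int_0^{u_1}p(u,v)\,du$ is at most $1/2$ for $v\le3\delta$, and is a constant smaller than $1$ for $v>3\delta$. So $p\ge0$, and all its rows and columns integrate to $1$. On $[0,1]\times(3\delta,1]$ it takes one positive value for $u\le u_1$ and one for $u>u_1$. Hypothesis $(A_3)$ is immediate. For $u\le u_1$ and $y\le\delta$, the probability in $(A_4)$ is $\frac\delta2\int_0^yf\asymp y^\kappa$, so $(A_4)$ holds.

Let $c_0$ be the smaller of the two values. For square integrable $f_0,f_1$, integrating in $u$ first gives
\[
\E\big(f_0(U_0)-f_1(U_1)\big)^2\ge c_0(1-3\delta)\Var f_0(U_0).
\]
Taking $f_1(U_1)=\E[f_0(U_0)\mid U_1]$ shows that the maximal correlation satisfies $\rho^2\le1-c_0(1-3\delta)$. Hence $p$ is regular at $x$, for any closed interval $B\subset(3\delta,u_1)$ containing $x$ in its interior.

Hypotheses $(A_1)$ and $(A_2)$ now follow from two facts about a stationary Markov chain with copula density $p$ and maximal correlation $\rho$:
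\begin{equation}\label{eq:markov}
\alpha_k\le\rho^k,\qquad p_k(u,v)\le\sup_{u'}p(u',v),
\end{equation}
where $p_k$ is the density of $(U_0,U_k)$. The first is in \citet[Section 3]{Bradley}, and the second comes from the Chapman--Kolmogorov equation.

\section{Adaptivity of $\hat g$ and $\hat r$: Proof of Theorem \ref{th:upper}}\label{app:upper}

We work on $\Omega$. The bounds in root mean square follow, because the estimators are bounded and $\PP(\Omega^c)\le n^{-2}$.

(i) If $h\le n^{-1/(2\beta_1+1)}$, then $h^{\beta_1}\le(nh)^{-1/2}$, so $m(x)\in[\hat m_h\pm V(h)]$ by Lemma~\ref{lem:event}(i). Applying \eqref{eq:rule} at the largest such $h\in\mathcal H$ gives $|\hat m-m(x)|\le C\ell^3n^{-\theta(\beta_1)}$. The bound for $\check g$ is obtained in the same way. The bound for $\check r$ follows from the inequality
\begin{equation}\label{eq:ratio}
\Big|\frac{\hat m}{z}-r(x)\Big|\le\frac{|\hat m-m(x)|+r_{\sup}|z-g(x)|}{g_{\inf}},\qquad z\ge g_{\inf}.
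\end{equation}

(ii) By \eqref{eq:ratio} it suffices to treat $\hat g$. Consider the decreasing function
\[
w(h)=\min\big\{(nh)^{-1/2},\ h^{-1}(nh)^{-1/\kappa}\big\}.
\]
At $h_1=n^{-1/(1+\gamma)}$ we have $w(h_1)=h_1^{\beta_2}\le n^{-\Theta_g}$, while $w(h_{\min})=\ell^{-4}$ for large $n$. Let $h^\circ$ be the largest $h\in\mathcal H$ with $w(h)\ge n^{-\Theta_g}$. Then $h^\circ\le h_1$ and $2h^\circ\in\mathcal H$. Hence
\begin{equation}\label{eq:w}
w(h^\circ)\le Cn^{-\Theta_g},\qquad\text{and}\qquad w(h)\ge\max\{h^{\beta_2},n^{-\Theta_g}\}\quad\text{for }h\le h^\circ.
\end{equation}

\emph{Both intervals contain $g(x)$ when $h\le h^\circ$.} By \eqref{eq:w}, $h^{\beta_2}\le(nh)^{-1/2}$, so $g(x)\in[\hat g_h\pm V(h)]$. Again by \eqref{eq:w}, $h^{\beta_2+1}\le(nh)^{-1/\kappa}$, so $\Delta_h\le2\tau_h=2\ell^{-1/\kappa}\bar\tau_h$. By Lemma~\ref{lem:frontier}, the residuals of Step~3 differ from the $e_i$ by at most $C\Delta_h$. Lemma~\ref{lem:event}(iv) then yields $\hat q_h\asymp\bar\tau_h$. For large $n$ it follows that
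\begin{equation}\label{eq:W}
\hat W_h\asymp\ell^{2+7/\kappa}h^{-1}(nh)^{-1/\kappa},\qquad \hat W_h\ge\max\{\zeta_h,n^{-\Theta_g}\}.
\end{equation}
If $b(h)$ does not exist, then $\mathcal I_h'=\R$. Otherwise $b=b(h)$ satisfies
\[
\zeta_h\le(nb)^{-1/2}\le\ell^{-4},\qquad (nb)^{-1/2}\ge n^{-\Theta_g}\ge n^{-\theta(\nu)},
\]
where we used $\nu\ge\beta_2$. The second chain of inequalities gives $b\le n^{-1/(2\nu+1)}$, hence $b^\nu\le(nb)^{-1/2}$. Lemmas~\ref{lem:iterate} and~\ref{lem:event}(ii) hold for all $b\in\mathcal H$ simultaneously, so
\[
|\hat g_{h,b}-g(x)|\le C\big(\zeta_h+b^\nu+\ell^2/\sqrt{nb}\big)\le C\ell^2/\sqrt{nb}\le V(b).
\]

\emph{One of the two intervals at $h^\circ$ is short.} If $w(h^\circ)=(nh^\circ)^{-1/2}$, then $V(h^\circ)\le C\ell^3n^{-\Theta_g}$. Otherwise \eqref{eq:w} and \eqref{eq:W} give $\hat W_{h^\circ}\le C\ell^{2+7/\kappa}n^{-\Theta_g}\le\ell^{-4}$, so $b=b(h^\circ)$ exists. We have seen that $b\le n^{-1/(2\nu+1)}$, so $2b\in\mathcal H$. By the maximality of $b$,
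\[
V(b)\le\sqrt2\,\ell^3\,\hat W_{h^\circ}\le C\ell^{5+7/\kappa}n^{-\Theta_g}.
\]
In both cases, \eqref{eq:rule} gives the result.

\section{Lower bounds and limits of adaptation}\label{app:lower}

\subsection{Four laws for the observations}

Let $p$ be regular at $x$ with constants $(\rho,Q,B)$. Fix a $C^\infty$ function $\psi$ supported in $[-1,1]$ with $\psi'(0)=1$. For $s>0$ and small $\epsilon,h>0$ with $[x\pm h]\subset B$, put
\[
G_1(u)=u+\epsilon h^{s+1}\psi\Big(\frac{u-x}h\Big),\qquad g_1=G_1'=1+d.
\]
In this appendix the constants may also depend on $s$, $\psi$ and $(\rho,Q,B)$. Those in the estimates of this subsection do not depend on $\epsilon$ or $h$. We have
\[
\int d=0,\qquad d(x)=\epsilon h^s,\qquad \int d^2\le C\epsilon^2h^{2s+1},\qquad \|G_1-\mathrm{id}\|_{(s+1)}\le C\epsilon.
\]
We take $\epsilon$ small enough that $|d|\le1/2$. Define
\begin{align*}
p^{\ast}(u,v)&=p(G_1(u),G_1(v))\,g_1(u)g_1(v),\\
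\tilde p(u,v)&=p^{\ast}(u,v)-\frac{d(u)\one_B(v)+\one_B(u)d(v)}{|B|}.
\end{align*}
The function $p^\ast$ is the density of $(X_1,X_2)$ when the copula density is $p$ and the marginal is $g_1$. Both marginals of $\tilde p$ equal $1$. With $\mu$ as in Theorem~\ref{th:rigid}, consider the following laws of the sample, all with a stationary Markov design.
\[
\begin{array}{c|ccc}
 & \text{copula density} & m & g\\ \hline
\PP_0 & p & \mu & 1\\
\PP_1 & p & \mu & g_1\\
\PP_2 & p & \mu+d & 1\\
\tilde\PP & \tilde p & \mu & 1
\end{array}
\]
The pair $(\mu,1)$ lies in every class $\mathcal C(\beta_1,\beta_2)$. For small $\epsilon$, so does $(\mu,g_1)$ if $s\ge\beta_2$, and so does $(\mu+d,1)$ if $s\ge\beta_1$. Under $\PP_0$ and $\tilde\PP$ we have $r(x)=\mu$, while under $\PP_1$ and $\PP_2$ we have $|r(x)-\mu|\ge c\epsilon h^s$.

\begin{proposition}\label{prop:laws}
For $\epsilon$ and $h$ small enough, the following hold.
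\begin{itemize}
\item[(i)] The function $\tilde p$ is a copula density, and the chains defined by $p$ and $\tilde p$ belong to $\mathcal L(\rho,Q,B)$.
\item[(ii)] The Kullback--Leibler divergences $\KL(\PP_1\|\tilde\PP)$ and $\KL(\PP_2\|\PP_0)$ are at most $C\epsilon^2nh^{2s+1}$.
\end{itemize}
If $p$ is the copula density of Example~\ref{ex:chain} and $B\subset(3\delta,u_1)$, then also:
\begin{itemize}
\item[(iii)] There are $M_0$ and $a_0<1$, depending only on $\kappa$, $x$ and $g_{\inf}$, such that for $M\ge M_0$ and $a\ge a_0$ the chain defined by $p$ lies in $\mathcal F(\kappa,\nu)$ for all $\nu$, and the chain defined by $\tilde p$ lies in $\mathcal F(\kappa,\nu)$ for all $\nu\le s$.
\item[(iv)] If $s=\beta_2$ and $h=n^{-1/(1+\gamma)}$, the total variation distance between $\PP_0$ and $\PP_1$ is at most $1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The map $G_1$ sends $B$ onto itself, so $p^\ast\ge1/(4Q)$ on $B\times B$. The difference $\tilde p-p^\ast$ is supported in $B\times B$ and is $O(\epsilon h^s)$. For small $\epsilon$ we therefore have
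\begin{equation}\label{eq:compare}
\tfrac12p^\ast\le\tilde p\le\tfrac32p^\ast.
\end{equation}
So $\tilde p$ is a copula density, and $\tilde p\le4Q$ on $[0,1]\times B$.

A pair $(U,U')$ has maximal correlation at most $\rho$ if and only if, for all square integrable $f_0,f_1$,
\[
\Var\big(f_0(U)-f_1(U')\big)\ge(1-\rho)\big(\Var f_0(U)+\Var f_1(U')\big).
\]
This holds under $p^\ast$, which has the same maximal correlation as $p$. Since $\Var Z=\inf_z\E(Z-z)^2$, \eqref{eq:compare} shows that passing from $p^\ast$ to $\tilde p$ multiplies each variance by a factor in $[1/2,3/2]$. The inequality thus holds under $\tilde p$ with $(1-\rho)/3$ in place of $1-\rho$. So $\tilde p$ has maximal correlation at most $(2+\rho)/3$, and \eqref{eq:markov} gives (i).

(ii) By the chain rule, the divergence between the two designs under $\PP_1$ and $\tilde\PP$ is at most
\[
n\,\KL(p^\ast\|\tilde p)\le n\iint_{B\times B}\frac{(p^\ast-\tilde p)^2}{\tilde p}\le Cn\int d^2.
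\]
The responses add
\begin{equation}\label{eq:resp}
\frac n{2\sigma^2}\int\Big(\frac\mu{g_1}-\mu\Big)^2g_1\le Cn\int d^2.
\end{equation}
Under $\PP_2$ and $\PP_0$ the designs have the same law, and the divergence is $n\int d^2/(2\sigma^2)$.

(iii) The chain defined by $p$ was treated in Appendix~\ref{app:examples}. Its frontier is affine, so the constants do not depend on $\nu$. For $\tilde p$, part (i) gives $(A_1)$. By \eqref{eq:compare}, $\tilde p$ is bounded on $[0,1]\times(3\delta,1]$ by four times the maximum of $p$ there, so \eqref{eq:markov} gives $(A_2)$.

Since $G_1$ is the identity outside $B$, we have
\[
\tilde p(u,v)=\frac\delta2\,g_1(u)\,f\big(v-\tilde\Psi(u)\big)\quad\text{for }u\le u_1,\ v\le3\delta,\qquad\text{where }\tilde\Psi=\Psi\circ G_1.
\]
This gives $(A_4)$ with the frontier $\tilde\Psi$. Moreover $\tilde\Psi(I)=\Psi(I)$ and $\delta/2\le|\tilde\Psi'|\le3\delta/2<1/2$. For small $\epsilon$, $\|\tilde\Psi-\Psi\|_{(s+1)}\le1$. Hence $(A_3)$ holds for all $\nu\le s$, with constants that do not depend on $s$.

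(iv) Put $\kappa'=\gamma/(\beta_2+1)$, so that $\kappa'\le\kappa$ and $\kappa'<2$. The function $\sqrt f$ is locally absolutely continuous on $(0,\infty)$, with $|(\sqrt f)'(y)|^2\le Cy^{\kappa'-3}$. For $0<t\le1$, we treat $y\le t$ directly and use the Cauchy--Schwarz inequality for $y>t$. This gives
\begin{equation}\label{eq:shift}
\int\big(\sqrt{f(y+t)}-\sqrt{f(y)}\big)^2dy\le2\int_0^{2t}f+t^2\int_t^\infty\big|(\sqrt f)'\big|^2\le Ct^{\kappa'}.
\end{equation}
The transition densities of the design under $\PP_0$ and $\PP_1$ are $q_0=p$ and $q_1(u,v)=p(G_1(u),G_1(v))g_1(v)$. For $v>3\delta$ we have $q_1=q_0\,g_1(v)$. For $v\le3\delta$ they agree unless $|u-x|\le h$, and then they differ by a translation of $f$ of size at most $C\epsilon h^{\beta_2+1}$. By \eqref{eq:shift},
\[
\iint(\sqrt{q_0}-\sqrt{q_1})^2\le C\epsilon^2h^{2\beta_2+1}+Ch(\epsilon h^{\beta_2+1})^{\kappa'}\le C\epsilon^{\kappa'}/n.
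\]
The two chains have different supports, so we compare each of them with the chain that has initial density $(1+g_1)/2$ and transition density $(q_0+q_1)/2$. For any two densities $f_0,f_1$,
\[
\KL\Big(f_0\,\Big\|\,\frac{f_0+f_1}2\Big)\le\int\frac{(f_0-f_1)^2}{2(f_0+f_1)}\le\int(\sqrt{f_0}-\sqrt{f_1})^2.
\]
Both designs have marginal density at most $3/2$. By the chain rule, the divergence of each from the intermediate chain is at most $C\epsilon^{\kappa'}$. By Pinsker's inequality, the two designs are at total variation distance at most $C\epsilon^{\kappa'/2}$. Since $nh^{2\beta_2+1}\le1$, \eqref{eq:resp} and Pinsker's inequality show that changing the regression function adds at most $C\epsilon$. The sum is at most $1/2$ for small $\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax}}

For the upper bound, take $m_0\ge\max\{\beta_1,\beta_2,\nu\}$. Use part (ii) of Theorem~\ref{th:upper} if $\nu\ge\beta_2$, and part (i) otherwise.

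For the lower bound we use the two-point method (see \citet[Chapter 2]{Tsybakov}). If two admissible laws are at total variation distance at most $1/2$ and their targets differ by $D$, every estimator has root mean squared error at least $D/4$ under one of them. By Proposition~\ref{prop:laws} and Pinsker's inequality, this applies to each of the following pairs, for a fixed small $\epsilon$ and $p$ as in Example~\ref{ex:chain}.
\[
\begin{array}{c|ccc}
\text{pair} & s & h & \text{order of }D\\ \hline
\PP_2,\ \PP_0 & \beta_1 & n^{-1/(2s+1)} & n^{-\theta(\beta_1)}\\
\PP_1,\ \tilde\PP & \beta_2\vee\nu & n^{-1/(2s+1)} & n^{-\theta(\beta_2\vee\nu)}\\
\PP_1,\ \PP_0 & \beta_2 & n^{-1/(1+\gamma)} & n^{-\beta_2/(1+\gamma)}
\end{array}
\]
The largest of the three orders is $n^{-\Theta}$. In the last two pairs the values of $g(x)$ differ by $\epsilon h^s$, which gives the bound $cn^{-\Theta_g}$ for $g(x)$.

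\subsection{Proofs of Theorems \ref{th:pairs} and \ref{th:rigid}}

\emph{A constrained risk bound.} Let $(\PP,\PP')$ be either $(\PP_1,\tilde\PP)$ or $(\PP_2,\PP_0)$, with $h=(\ell/n)^{1/(2s+1)}$. Then $\KL(\PP\|\PP')\le C\epsilon^2\ell$, and the two values of $r(x)$ differ by $D\ge c\epsilon(\ell/n)^{\theta(s)}$.

Suppose that $\tilde r$ has root mean squared error $O(n^{-t})$ under $\PP'$, with $t'=t-\theta(s)>0$. Let $A=\{|\tilde r-\mu|\ge D/2\}$. For fixed $\epsilon$ and large $n$, Markov's inequality gives $\PP'(A)\le n^{-t'}$. The data processing inequality gives
\[
\PP(A)\log\frac1{\PP'(A)}\le\KL(\PP\|\PP')+\log2.
\]
So $\PP(A)\le(C\epsilon^2\ell+\log2)/(t'\ell)\le1/2$ if $\epsilon$ is small and $n$ is large. Outside $A$, the error of $\tilde r$ under $\PP$ is at least $D/2$. Hence
\begin{equation}\label{eq:cri}
\big(\E_\PP(\tilde r-r(x))^2\big)^{1/2}\ge c\epsilon(\ell/n)^{\theta(s)}.
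\end{equation}

\emph{Proof of Theorem~\ref{th:rigid}.} Take $s=\beta$. Use the pair $(\PP_1,\tilde\PP)$ if $\beta=\beta_2$, and the pair $(\PP_2,\PP_0)$ otherwise. By Proposition~\ref{prop:laws}(i), the premise of the theorem covers $\PP'$. The law $\PP$ has copula density $p$ and a pair $(m,g)$ in $\mathcal C(\beta_1,\beta_2)$. So \eqref{eq:cri} is the claim.

\emph{Proof of Theorem~\ref{th:pairs}(ii).} Take $p$ from Example~\ref{ex:chain} and $s=\beta_2\vee\nu'$. Since $s\ge\beta_2$, the law $\PP_1$ belongs to the first class. Since $s\ge\nu'$, Proposition~\ref{prop:laws}(iii) shows that $\tilde\PP$ belongs to the second. Apply \eqref{eq:cri}.

\emph{Proof of Theorem~\ref{th:pairs}(i).} Take $m_0$ larger than all the regularities. By Theorem~\ref{th:upper} and the inclusion $\mathcal C(\beta_1,\beta_2')\subset\mathcal C(\beta_1,\nu')$, the two estimators achieve the following exponents, with probability at least $1-n^{-2}$ and up to a factor $C\ell^{5+7/\kappa}$.
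\[
\begin{array}{c|cc}
 & \text{first class} & \text{second class}\\ \hline
\hat r & \Theta & \theta(\beta_1\wedge\nu')\\
\check r & \theta(\beta_1\wedge\beta_2) & \Theta'
\end{array}
\]
Put $\Theta_*=\Theta\wedge\Theta'$, which is at most $\theta(\beta_1)$. By assumption, $\Theta_*\le\theta(\nu')$ or $\Theta_*\le\theta(\beta_2)$. So one of the two estimators, which we call $\bar r$, achieves the exponent $\Theta_*$ on both classes. For large $n$, the interval $[\bar r\pm\ell^{6+7/\kappa}n^{-\Theta_*}]$ then contains $r(x)$ with probability at least $1-n^{-2}$ on both classes.

Let $\tilde r$ be the projection onto this interval of $\hat r$ if $\Theta\ge\Theta'$, and of $\check r$ otherwise. When the interval contains $r(x)$, the projection does not increase the error, which gives the larger of the two exponents on its class. The error is also at most the length of the interval, which gives $\Theta_*$ on the other class. Finally $\tilde r$ is bounded, so the exceptional events contribute $O(1/n)$ to the risk.

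\end{document}
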